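\documentclass[reprint,aps,prx,nofootinbib]{revtex4-2}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue,urlcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\tr}{\operatorname{tr}}

\begin{document}
\title{A short proof of the classical-shadow guarantees
for history-dependent sources}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Classical shadows keep their sample complexity when each preparation may
depend on the whole past of the experiment. Zambrano's proof of this fact
bounds an exponential moment in every round and assembles the bounds into
supermartingales. We give a shorter proof with the same hypotheses,
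estimator, and constants. It applies Markov's inequality to a product
whose mean is exactly one, after which the theorem is a single chain of
inequalities between numbers. The same chain proves the accompanying
empirical error bars at all sample sizes, and it gives a narrower
fixed-sample interval. We also show that the one special inequality left
in the proof of the main theorem is necessary for that theorem to hold.
\end{abstract}
\maketitle

\section{Introduction}

Randomized measurements make it possible to learn many expectation values
from one modest data set. In the classical-shadow protocol, the number of
rounds needed is set by a second moment, the squared shadow norm, and
grows only logarithmically with the number of
observables~\cite{huang2020}. The original analysis treats the rounds as
independent and identically distributed (i.i.d.), which excludes drift,
memory, and feedback.

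Zambrano removed this restriction~\cite{zambrano2026}. The state $\rho_t$
and the observable $O_t$ of round $t$ may both depend on what happened
earlier, and the quantity to be estimated is
\begin{align}
 \bar o_N=\frac1N\sum_{t=1}^N\tr(\rho_tO_t).
 \label{eq:target}
\end{align}
The main theorem of that work says that a soft-truncated mean estimates
$\bar o_N$ at the i.i.d.\ rate. A second theorem gives error bars that
are computed from the data and hold at all sample sizes. Each proof
bounds a conditional exponential moment, builds a compensated process
from the bound, and verifies that this process is a supermartingale.

This suggests a question: \emph{which of these steps are needed?}

Here we prove both theorems without any of the three. We use only that a
product of positive random variables is rarely much larger than the
product of their conditional means. Stated in this form, the fact
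involves no estimate to be checked. We apply it to polynomials in the
measurement outcome, of degree two for the first theorem and degree one
for the second. Their conditional means are read off from the
hypotheses, and the rest of the argument is deterministic.

The earlier proofs are already short, so the gain is modest. It comes
from arranging the argument so that several steps disappear, and we do
not claim a new principle of concentration. The arrangement does have a
practical benefit, since it yields a narrower confidence interval from
the same data. We also show that the one inequality we need about the
truncation function is \emph{equivalent} to the main theorem.

The ingredients have a long history. The soft-truncated mean and its
polynomial envelope are due to Catoni~\cite{catoni2009,catoni2012}. The
shortest earlier proof we know for changing conditional means is that of
Bhatt, Fang, and Li~\cite[Lemma~6]{bhatt2022}, which
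Ref.~\cite{zambrano2026} follows. Wang and Ramdas developed
time-uniform versions~\cite{wang2023}, including one that postpones the
estimate $1+x\le e^x$~\cite{wang2023huber}. The mean-one product is the
classical likelihood-ratio martingale~\cite{ville1939}, used as a source
of concentration bounds by Zhang~\cite{zhang2005}. The empirical error
bars go back to Howard \emph{et al.}~\cite{howard2021} and rest on an
inequality of Fan, Grama, and Liu~\cite{fan2015}. Mineiro observed that
this inequality can be applied after the probabilistic
step~\cite{mineiro2022}, and our proof of the second theorem is close to
that argument. Finally, van Parys and Zwart derive envelopes of
Catoni's type by convex duality and discuss their tightness through
large deviations~\cite{vanparys2026}. Our converse is a statement of
that kind for the particular estimator and constants considered here.
No result of these works is assumed below.

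Section~\ref{sec:model} sets up the experiment.
Section~\ref{sec:fixed} presents the main theorem, the narrower
interval, and the converse. Section~\ref{sec:empirical} treats the
empirical error bars, and Sec.~\ref{sec:discussion} compares the proofs.
The complete proof of the main theorem consists of
Appendices~\ref{app:prelim} and~\ref{app:fixed}. The later appendices
prove the other statements.

\section{Measurement model and conditional moments}
\label{sec:model}

We work in the setting of Ref.~\cite{zambrano2026}. A filtration
$\F_0\subseteq\F_1\subseteq\cdots$ records the history of the
experiment, including any hidden variables of the source. The history
$\F_{t-1}$ determines the state $\rho_t$, the observable $O_t$, and real
coefficients $x_{t,k}$ with $\sum_kx_{t,k}E_k=O_t$. Here $\{E_k\}$ is a
fixed positive operator-valued measure. Given $\F_{t-1}$, the outcome
$k_t$ equals $k$ with probability $\tr(\rho_tE_k)$, and it produces the
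single-shot estimate $X_t=x_{t,k_t}$.

Write $\mu_t=\tr(\rho_tO_t)$. By linearity of the Born rule,
\begin{align}
 \E[X_t\mid\F_{t-1}]&=\mu_t,
 \label{eq:mean}\\
 \E[X_t^2\mid\F_{t-1}]
 &\le\Bigl\lVert\sum_kx_{t,k}^2E_k\Bigr\rVert_\infty .
\end{align}
For a shadow reconstruction, the last expression is the squared shadow
norm of $O_t$. Quantum mechanics plays no further role. The theorems
below hold for any real $\F_t$-measurable variables $X_t$ with
conditional means $\mu_t$, with $\bar o_N=\frac1N\sum_{t\le N}\mu_t$.

\section{The fixed-sample guarantee}
\label{sec:fixed}

We begin with the main theorem and the idea of its proof. We then
describe what the proof gives beyond the theorem.

\subsection{Estimating the average along a run}

For a scale $\alpha>0$, the soft-truncated mean is defined by
\begin{align}
 \bar Y_N&=\frac1{\alpha N}\sum_{t=1}^N\psi(\alpha X_t),\\
 \psi(u)&=\operatorname{sgn}(u)\log\bigl(1+|u|+u^2/2\bigr).
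\end{align}
The following is Theorem~1 of Ref.~\cite{zambrano2026}.

\begin{theorem}
\label{thm:fixed}
Fix $N\ge1$, $\delta\in(0,1)$, and $s>0$. Assume Eq.~\eqref{eq:mean}
and $\E[X_t^2\mid\F_{t-1}]\le s^2$ in every round, and set
$\alpha=\sqrt{2\log(2/\delta)/(Ns^2)}$. Outside an event of probability
at most $\delta$,
\begin{align}
 |\bar Y_N-\bar o_N|\le\epsilon
 :=\sqrt{\frac{2s^2\log(2/\delta)}{N}}.
 \label{eq:fixed}
\end{align}
\end{theorem}

The proof is in App.~\ref{app:fixed}. The function $\psi$ lies below the
logarithm of a quadratic polynomial. Outside a rare event, the value of
this polynomial in each round may be replaced by its conditional mean,
at a total cost $\log(2/\delta)$. That mean involves only the first two
moments of $X_t$. Replacing $\delta$ by $\delta/K$ covers $K$ targets at
once with $N\ge2s^2\epsilon^{-2}\log(2K/\delta)$ rounds.

\subsection{A narrower interval and a converse}

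The proof ends by using $\log x\le x-1$. Keeping the logarithm instead
improves the result.

\begin{corollary}
\label{cor:narrow}
In Theorem~\ref{thm:fixed}, put $\kappa=\log(2/\delta)/N$. Outside an
event of probability at most $\delta$,
\begin{align}
 e^{\alpha\bar Y_N-\kappa}-1-\kappa
 \le\alpha\bar o_N
 \le1+\kappa-e^{-\alpha\bar Y_N-\kappa}.
 \label{eq:narrow}
\end{align}
The resulting interval for $\bar o_N$ lies inside
$[\bar Y_N-\epsilon,\bar Y_N+\epsilon]$, and its half-width is at most
$\epsilon\,[1-e^{-\kappa}\bar Y_N^2/(2s^2)]$.
\end{corollary}

For small $\kappa$, the gain approaches a factor of two when
$|\bar Y_N|$ is close to $s$, that is, when the squared mean accounts
for most of the second-moment bound.

Apart from oddness, the proof uses a single property of $\psi$. This
property cannot be weakened.

\begin{proposition}
\label{prop:converse}
Let $g:\mathbb R\to\mathbb R$ be odd and measurable.
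Theorem~\ref{thm:fixed} holds with $g$ in place of $\psi$ if and only if
\begin{align}
 g(u)\le\log(1+u+u^2/2)\quad\text{for all }u\in\mathbb R.
 \label{eq:envelope}
\end{align}
The condition is necessary already for i.i.d.\ qutrits measured in a
fixed basis.
\end{proposition}

Both statements are proved in App.~\ref{app:extras}.

\section{Error bars from the observed residuals}
\label{sec:empirical}

Suppose that an $\F_{t-1}$-measurable prediction $c_t$ is made before
each round. Let $\bar X_N=\frac1N\sum_{t\le N}X_t$ and
$S_N=\sum_{t\le N}(X_t-c_t)^2$. For $j\ge0$, define
\begin{align}
 \lambda_j=2^{-(j+1)},\qquad
 r_j=\log\frac{2(j+1)(j+2)}{\delta},
\end{align}
and let $\phi(\lambda)=-\log(1-\lambda)-\lambda$ and
$J_N=\lceil\frac12\log_2N\rceil$. The following is Theorem~2 of
Ref.~\cite{zambrano2026}.

\begin{theorem}
\label{thm:empirical}
Fix $\delta\in(0,1)$ and $B>0$. Assume Eq.~\eqref{eq:mean} and
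$|X_t-c_t|\le B$ in every round. Outside an event of probability at most
$\delta$, every $N\ge1$ satisfies
\begin{align}
 |\bar X_N-\bar o_N|\le\epsilon_N
 :=\min_{0\le j\le J_N}
 \frac{B^2r_j+\phi(\lambda_j)S_N}{N\lambda_jB}.
 \label{eq:empirical}
\end{align}
\end{theorem}

Appendix~\ref{app:empirical} proves this, together with the estimate
\begin{align}
 \epsilon_N\le\frac{3\sqrt{S_N\ell_N}+2B\ell_N}{N},
 \qquad \ell_N=r_{J_N}.
 \label{eq:width}
\end{align}
Since $S_N\le B^2N$, the radius tends to zero. An experiment that stops
as soon as $\epsilon_N$ reaches a chosen precision therefore terminates,
and its final interval has confidence at least $1-\delta$.

\section{Discussion and conclusions}
\label{sec:discussion}

Both guarantees for history-dependent classical shadows follow from one
comparison between a product and the product of its conditional means.
The proofs in Refs.~\cite{bhatt2022,zambrano2026} normalize each round
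by an upper bound on an exponential moment. They must first derive that
bound and then carry it through the rounds in a supermartingale. We
normalize by the exact conditional mean, so the probabilistic step is an
identity followed by Markov's inequality.

Since this step applies to every positive sequence, it also applies to a
sequence that has been stopped. This is the usual idea behind Ville's
inequality~\cite{ville1939}, and here it takes a few lines, so no
maximal inequality has to be quoted. The main theorem does not need it
at all.

What remains of the main proof is the mean-one product, the bound
$\log x\le x-1$, a union bound over two signs, and
Eq.~\eqref{eq:envelope}. By Proposition~\ref{prop:converse}, any proof
of the theorem establishes the last of these, at least implicitly.

\appendix

\section{Notation and preliminaries}
\label{app:prelim}

Sums and products over $t$ run from $1$ to $N$, and relations between
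random variables hold almost surely. We need one classical
fact~\cite{ville1939,zhang2005}.

\begin{lemma}
\label{lem:product}
Let $W_t>0$ be $\F_t$-measurable, with $w_t=\E[W_t\mid\F_{t-1}]$ finite.
For fixed $N$ and $r>0$, the inequality
\begin{align}
 \sum_t\log W_t\le r+\sum_t\log w_t
 \label{eq:product}
\end{align}
fails with probability at most $e^{-r}$.
\end{lemma}

\noindent\textit{Proof.}
Each ratio $W_t/w_t$ has mean one given $\F_{t-1}$. Averaging over the
rounds from last to first gives $\E\prod_t(W_t/w_t)=1$. By Markov's
inequality, this product exceeds $e^r$ with probability at most
$e^{-r}$.\hfill$\square$

\section{Proof of Theorem~\ref{thm:fixed}}
\label{app:fixed}

Put $r=\log(2/\delta)$. The choice of $\alpha$ says that
$N\alpha^2s^2/2=r$, and the claim is that
$\alpha N|\bar Y_N-\bar o_N|\le2r$ with probability at least $1-\delta$.

\medskip
\noindent\textit{Proof.}
Let $p(u)=1+u+u^2/2>0$. The number $e^{\psi(u)}$ is either $p(u)$ or
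$1/p(-u)$, and $p(u)p(-u)=1+u^4/4\ge1$. Hence $\psi\le\log p$.

Take $W_t=p(\alpha X_t)$, so that $w_t\le1+\alpha\mu_t+\alpha^2s^2/2$.
By Lemma~\ref{lem:product} and $\log x\le x-1$, outside an event of
probability at most $\delta/2$,
\begin{align}
 \alpha N\bar Y_N
 &\le\sum_t\log W_t\le r+\sum_t\log w_t
 \notag\\
 &\le r+\sum_t(w_t-1)\le\alpha N\bar o_N+2r.
 \label{eq:chain}
\end{align}
Since $\psi$ is odd, the same argument for $-X_t$ bounds the other side,
outside a second event of probability at most $\delta/2$.\hfill$\square$

\section{Proof of Theorem~\ref{thm:empirical}}
\label{app:empirical}

\noindent\textit{Proof.}
We first show that Eq.~\eqref{eq:product} holds for all $N$ at once,
with the same failure probability. Let $\tau$ be the first $N$ at which
it fails, with $\tau=\infty$ if there is none. Replace $W_t$ by $1$ for
$t>\tau$. Because $\{t>\tau\}\in\F_{t-1}$, this also replaces $w_t$ by
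$1$ for $t>\tau$ and leaves it unchanged otherwise. The new sequence
violates Eq.~\eqref{eq:product} at $N$ exactly when $\tau\le N$.
Lemma~\ref{lem:product} gives $\Prob(\tau\le N)\le e^{-r}$ for each $N$,
so $\Prob(\tau<\infty)\le e^{-r}$.

Next, for $|u|\le1$ and $0<\lambda<1$, we have~\cite{fan2015}
\begin{align}
 \lambda u-\log(1+\lambda u)
 &=\int_0^\lambda\frac{u^2v\,dv}{1+uv}
 \notag\\
 &\le\int_0^\lambda\frac{u^2v\,dv}{1-v}=\phi(\lambda)u^2.
 \label{eq:fan}
\end{align}

Fix $j$ and a sign, and take $W_t=1\pm\lambda_j(X_t-c_t)/B>0$. Then
$w_t=1\pm\lambda_j(\mu_t-c_t)/B$. Outside an event of probability at
most $e^{-r_j}$, every $N$ satisfies
\begin{align}
 &\sum_t(W_t-1)-\frac{\phi(\lambda_j)S_N}{B^2}\le\sum_t\log W_t
 \notag\\
 &\qquad\le r_j+\sum_t\log w_t\le r_j+\sum_t(w_t-1).
\end{align}
Since $\sum_t(W_t-w_t)=\pm N\lambda_j(\bar X_N-\bar o_N)/B$, this bounds
$\pm(\bar X_N-\bar o_N)$ by the $j$th term of Eq.~\eqref{eq:empirical}.
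The exceptional events for both signs and all $j$ have total probability
at most $2\sum_{j\ge0}e^{-r_j}=\delta$.\hfill$\square$

\subsection{Size of the radius}

To prove Eq.~\eqref{eq:width}, write $z=S_N/B^2\le N$ and
$\ell=\ell_N>1$. The last integral in Eq.~\eqref{eq:fan} shows that
$\phi(\lambda)\le\lambda^2$ for $\lambda\le1/2$. Therefore
$N\epsilon_N/B\le\ell/\lambda_j+\lambda_jz$ for every $j\le J_N$.

Take the least $j$ with $\lambda_j^2z\le\ell$. It is at most $J_N$,
because $\lambda_{J_N}^2z\le1/4$. Then $\lambda_jz\le\sqrt{\ell z}$.
Either $j=0$ or $4\lambda_j^2z>\ell$, so
$\ell/\lambda_j\le2\ell+2\sqrt{\ell z}$. Adding the two bounds gives
Eq.~\eqref{eq:width}.

\section{Proofs of Corollary~\ref{cor:narrow} and
Proposition~\ref{prop:converse}}
\label{app:extras}

Neither statement is used in the proofs of the two theorems.

\subsection{The narrower interval}

We have $\alpha^2s^2/2=\kappa$ and $\alpha\epsilon=2\kappa$. Divide the
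first line of Eq.~\eqref{eq:chain} by $N$ and use concavity of the
logarithm. Together with the same step for $-X_t$, this gives
\begin{align}
 \pm\alpha\bar Y_N\le\kappa+\log(1\pm\alpha\bar o_N+\kappa),
\end{align}
which is Eq.~\eqref{eq:narrow}. The inclusion of the intervals follows
from $e^x\ge1+x$. The half-width equals
$[1+\kappa-e^{-\kappa}\cosh(\alpha\bar Y_N)]/\alpha$. It is bounded as
claimed because $\cosh(\alpha\bar Y_N)\ge1+\kappa\bar Y_N^2/s^2$ and
$1-e^{-\kappa}\le\kappa$.

\subsection{Necessity of the envelope}

Sufficiency is the proof in App.~\ref{app:fixed}. For necessity, assume
that Theorem~\ref{thm:fixed} holds for $g$.

Let $X_t$ be i.i.d.\ with a law $P$ on at most three values, with mean
$m$ and second moment $v>0$. Any such law arises by measuring a diagonal
observable on a diagonal qutrit state. For large $N$, choose $s^2=v$ and
$\delta=2e^{-Nv/2}<1$. Then $\alpha=1$ and $\epsilon=v$, so
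\begin{align}
 \Prob\Bigl(\Bigl|\frac1N\sum_tg(X_t)-m\Bigr|>v\Bigr)\le2e^{-Nv/2}.
 \label{eq:iid}
\end{align}
The constant choice $X_t=\eta\ne0$ gives $|g(\eta)-\eta|\le\eta^2$, and
hence $g(\eta)/\eta\to1$ as $\eta\to0$.

Let $Q$ be another law with the same support as $P$, and let
$D=\E_Q\log(Q/P)$. The standard change-of-measure argument shows that
\begin{align}
 \E_Qg>m+v\quad\Longrightarrow\quad D\ge v/2.
 \label{eq:tilt}
\end{align}
Indeed, fix $\xi>0$ and consider the event on which
$\sum_tg(X_t)>N(m+v)$ and $\sum_t\log(Q/P)(X_t)\le N(D+\xi)$. By the law
of large numbers, its probability under $Q$ is at least $1/2$ for large
$N$. Its probability under $P$ is then at least $\frac12e^{-N(D+\xi)}$.
Comparison with Eq.~\eqref{eq:iid} as $N\to\infty$ gives $D+\xi\ge v/2$.

Equation~\eqref{eq:envelope} is trivial at $u=0$. Fix $u\ne0$ and $c>0$,
and set
\begin{align}
 y=e^{g(u)},\qquad \theta=1+c(u+u^2-y\log y)+c^2.
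\end{align}
For small $\eta>0$, define laws on $\{u,\eta,-\eta\}$ by
\begin{align}
 P(u)&=c\eta^2,& P(\pm\eta)&=\tfrac12(1-c\eta^2),
 \notag\\
 Q(u)&=cy\eta^2,& Q(\pm\eta)&=\tfrac12(1-cy\eta^2)(1\pm\theta\eta).
\end{align}
As $\eta\to0$, using that $g$ is odd,
\begin{align}
 m/\eta^2&=cu,\qquad v/\eta^2\to1+cu^2,
 \notag\\
 \E_Qg/\eta^2&\to\theta+cy\log y,
 \notag\\
 D/\eta^2&\to\theta^2/2+c(y\log y-y+1).
\end{align}
Thus $(\E_Qg-m-v)/\eta^2\to c^2>0$, and Eq.~\eqref{eq:tilt} applies for
all small $\eta$. It gives
\begin{align}
 0\le\lim_{\eta\to0}\frac{D-v/2}{\eta^2}
 =c\Bigl(1+u+\frac{u^2}{2}-y\Bigr)+O(c^2).
\end{align}
Dividing by $c$ and letting $c\to0$ proves Eq.~\eqref{eq:envelope}.
\hfill$\square$

\end{document}
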